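# One-Cut Models of Polylogarithmic Size for One-Dimensional Cutting Stock Problems with Few Item Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-dimensional cutting stock problem with $m$ item lengths, stock length $L$, and at most $N$ items in a pattern. A one-cut model with $\mathcal O(mL)$ variables is known to be equivalent to the pattern-based model of Gilmore and Gomory, both as an integer program and in the continuous relaxation. We admit cuts in which neither part is an item, and show that $2^{\mathcal O(m)}\log^{m+3}(2+N/m)$ variables and constraints suffice for both equivalences. This bound does not depend on the magnitude of the lengths. For fixed $m$, the model can be built in time polynomial in $\log L$.

We also prove that the exponent is optimal up to a constant factor when $N/m$ exceeds an absolute constant. In the worst case, a one-cut model that attains the Gilmore–Gomory bound for all demand vectors needs $(\log(N/m))^{\Omega(m)}$ variables and constraints. Up to a factor $\mathcal O(m\log N)$, the same lower bound holds for the number of arcs in an arcflow model.

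**Key words:** Cutting and Packing, Cutting Stock Problem, One-Cut Model, Arcflow Model, Model Size

## 1 Introduction and Preliminaries

Exact methods for cutting and packing problems depend on integer programs that are small and have a strong continuous relaxation. We investigate how far these two requirements can be reconciled for the one-dimensional cutting stock problem (CSP).

An instance $E=(m,l,L,b)$ asks for the least number of rolls of length $L$ from which $b_i$ items of length $l_i$ can be obtained for each $i\in I:=\{1,\dots,m\}$. We assume:

(i) All data are positive integers.

(ii) The lengths satisfy $L>l_1>\dots>l_m$.

The set of *patterns* and the largest number of items in a pattern are

$$P:=\{a\in\mathbb Z_+^m\mid l^\top a\le L\},\qquad N:=\lfloor L/l_m\rfloor .$$

Logarithms are to base 2. Inequalities, absolute values and rounding of vectors are componentwise. All constants in asymptotic notation are absolute unless $m$ is declared fixed. We abbreviate

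$$\lambda:=\log(2+N/m),\qquad \nu:=\lfloor\log N\rfloor+1=\mathcal O(m\lambda).$$

The reference formulation is due to Gilmore and Gomory [12].

**Standard Model**

$$z^S=\sum_{a\in P}x_a\to\min\qquad\text{s.t.}\qquad \sum_{a\in P}x_a\,a\ge b,\qquad x_a\in\mathbb Z_+\ \ (a\in P).$$

Even if only maximal patterns are kept, this model can have $\binom{N+m-1}{m-1}$ variables. The one-cut model of Dyckhoff [10] and the arcflow model of Valério de Carvalho [26] have $\mathcal O(mL)$ variables instead.

Martinovic, Scheithauer and Valério de Carvalho [21] proved that a reduced one-cut model has the same optimal value as the standard model, and that the same is true of the continuous relaxations. Equivalences among these formulations were also established by Delorme and Iori [9], whose *reflect* model works with half of the stock length. Further reductions include graph compression [4] and the meet-in-the-middle principle [7]; see [8] for a survey. All these models remain pseudo-polynomial, even for fixed $m$. For the underlying knapsack problem, algorithms are known whose running time depends on $l_1$ in place of $L$ [2, 5], but they are pseudo-polynomial as well.

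We strengthen the equivalence theorem of [21] by determining, up to a constant factor in the exponent, how many one-cuts it requires. Throughout, a cut may split a piece into any two parts.

- **Upper bound (Theorem 7).** For all data $(m,l,L)$ there is a set of $2^{\mathcal O(m)}\lambda^{m+3}$ cuts whose one-cut model has, for every $b$, the same integer optimum and the same continuous optimum as the standard model.
- **Lower bound (Theorem 15).** There are constants $c,K>0$ with the following property. For $N\ge Km$, some data with at most $m$ item lengths and at most $N$ items per pattern require $(\log(N/m))^{cm}$ cuts, even if only the continuous optima have to agree for every $b$.

For $N\ge Km$, the smallest equivalent one-cut model therefore has worst-case size

$$(\log(N/m))^{\Theta(m)}.$$

The closest earlier work on the upper bound concerns polytopes of fixed dimension. Hayes and Larman [14] and Cook et al. [6] bounded the number of vertices of integer hulls by means of cells of geometrically growing size. Keeping only the vertices of $\operatorname{conv}P$ preserves the continuous optimum, but in general not the integer optimum. Goemans and Rothvoss [13] used such cells to solve the CSP in polynomial time for fixed $m$. Koana and Kumabe [18] recently obtained a fixed-parameter algorithm from an integer program of a different type, with $(m+1)m^m$ variables. We borrow the cells, and we claim no faster algorithm. Our point is that *all* patterns of a cell can be produced by the same few cuts.

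On the side of lower bounds, Pelleriti and Pokutta [22] proved that 0/1 knapsack polytopes with $m$ items can have extension complexity $2^{\Omega(m)}$. Their result covers arbitrary linear and semidefinite formulations. Ours is restricted to one-cut and arcflow models, but the base of its exponential grows with $N/m$. A large number of vertices, as established in [3], does not suffice for such a bound, since many vertices may share the same cuts.

Section 2 introduces the one-cut model for an arbitrary set of cuts. Sections 3 and 4 contain the two bounds, and Section 5 transfers them to arcflow models.

## 2 The General One-Cut Model

A *cut* is a pair $(p,q)$ of integers with $p\ge q\ge1$ and $p+q\le L$. It splits a piece of length $p+q$ into pieces of lengths $p$ and $q$.

For a set $\mathcal C$ of cuts, let $R(\mathcal C)$ consist of $L$, the item lengths, and all numbers $p$, $q$, $p+q$ with $(p,q)\in\mathcal C$. Put $b(r):=b_i$ if $r=l_i$, and $b(r):=0$ otherwise. The variable $z$ counts rolls, and $y_{pq}$ counts executions of the cut $(p,q)$. A bracket $[\cdot]$ equals 1 if the enclosed statement is true, and 0 otherwise.

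**One-Cut Model OC($\mathcal C$)**

$$z\to\min$$

$$\text{s.t.}\qquad [r=L]\,z+\sum_{(p,q)\in\mathcal C}\big([p=r]+[q=r]-[p+q=r]\big)\,y_{pq}\ \ge\ b(r),\qquad r\in R(\mathcal C),\tag{1}$$

$$z\in\mathbb Z_+,\qquad y_{pq}\in\mathbb Z_+,\quad (p,q)\in\mathcal C .$$

The model has $|\mathcal C|+1$ variables and $|R(\mathcal C)|\le3|\mathcal C|+m+1$ constraints. We call $\mathcal C$ *LP-equivalent* if, for every $b$, the continuous relaxations of OC($\mathcal C$) and of the standard model have the same optimal value. If the integer optima also agree for every $b$, we call $\mathcal C$ *equivalent*.

A *cutting tree* is a rooted binary tree whose nodes are labeled by lengths, such that each inner node has a label $p+q$ and two children labeled $p$ and $q$, for some $(p,q)\in\mathcal C$. The tree *yields* $a\in\mathbb Z_+^m$ if at least $a_i$ leaves are labeled $l_i$ for each $i\in I$. Let $P(\mathcal C)\subseteq P$ be the set of vectors yielded by cutting trees with root label $L$.

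The first lemma is the familiar decomposition of hypergraph flows, cf. [20].

**Lemma 1.** *The model OC($\mathcal C$) has the same optimal value as the standard model restricted to $P(\mathcal C)$. The same holds for the continuous relaxations.*

*Proof.* Let $x$ be feasible for the restricted standard model or its relaxation. Choose a tree for every $a\in P(\mathcal C)$. Put $z=\sum_a x_a$, and let $y_{pq}$ be the $x$-weighted number of occurrences of $(p,q)$ in these trees. The left-hand side of (1) is then the $x$-weighted number of leaves labeled $r$. Hence $(z,y)$ is feasible, and it is integral if $x$ is.

Conversely, let $(z,y)$ be an integral feasible solution. Start with $z$ rolls and process the lengths $r\in R(\mathcal C)$ in decreasing order. When $r$ is reached, all cuts that produce pieces of length $r$ have been executed. By (1), we can execute all prescribed cuts of such pieces and still keep $b(r)$ of them. We obtain $z$ cutting trees that together meet the demand.

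Finally, a feasible relaxation has a rational optimal solution. Multiply this solution and $b$ by a common denominator, apply the preceding argument, and divide again. $\square$

**Corollary 2.**

i) *If $P(\mathcal C)=P$, then $\mathcal C$ is equivalent. If $P(\mathcal C)$ contains all vertices of $\operatorname{conv}P$, then $\mathcal C$ is LP-equivalent.*

ii) *If $\mathcal C$ is LP-equivalent, then $P(\mathcal C)$ contains every vertex $a$ of $\operatorname{conv}P$ that has positive entries and satisfies $l^\top a=L$.*

*Proof.* Part i) is immediate from Lemma 1. For ii), choose $b=a$. The relaxation of the standard model has value 1, so some convex combination $a^*$ of elements of $P(\mathcal C)$ satisfies $a^*\ge a$. Since $l^\top a^*\le L=l^\top a$, we have $a^*=a$. As $a$ is a vertex, it lies in $P(\mathcal C)$. $\square$

A single pattern needs only few different cuts.

**Lemma 3.** *Let $1\le r\le L$ be an integer and let $g\in\mathbb Z_+^m$ satisfy $l^\top g\le r$. Then some cutting tree with root label $r$ yields $g$ and uses at most $2m\nu$ different cuts.*

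*Proof.* We may assume $g\ne0$. At most one cut removes the waste, and at most $m-1$ further cuts produce the nonzero lengths $g_il_i$. A piece of length $kl_i$ with $k\ge2$ is halved if $k$ is even, and loses one item if $k$ is odd. Since $g_i\le N$, this takes at most $2(\nu-1)$ different cuts for each $i$. $\square$

**Remark 4.** In [10, 21], one part of every cut is an item length. This restriction alone forces pseudo-polynomial size. In a tree that yields a maximal pattern, all leaves have length at most $l_1$. Under the restriction, passing from a node to its longer child decreases the label by at most $l_1$. Hence the tree uses at least $L/l_1-1$ different cuts.

**Example 1.** For $m=1$, $l_1=1$ and $L=2^k$, the restricted model needs $2^k-1$ cuts. The $k$ cuts $(2^j,2^j)$ with $0\le j<k$ already form an equivalent set.

## 3 A Reduced Model of Polylogarithmic Size

Applying Lemma 3 to every pattern would give too many cuts. Instead, we group the patterns into cells and split all patterns of a cell into pieces of the same lengths.

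We treat the waste as an additional coordinate $a_0=L-l^\top a$ of length $l_0=1$. With $\bar l=(l_0,\dots,l_m)^\top$, the set $P$ is identified with

$$\bar P:=\{a\in\mathbb Z_+^{m+1}\mid \bar l^\top a=L\}.$$

Let $\operatorname{len}(t)$ be the number of binary digits of $t\in\mathbb Z_+$, with $\operatorname{len}(0)=0$. Two integers $t,t^*\ge4$ are *similar* if they have the same number of digits and the same two leading digits. Each of $0,1,2,3$ is similar only to itself. Put $w(t):=2^{\operatorname{len}(t)-2}$ for $t\ge4$, and $w(t):=0$ otherwise. For similar $t$ and $t^*$ we have

$$|t-t^*|\le w(t),\qquad 2w(t)\le t.\tag{2}$$

A *cell* is an equivalence class of $\bar P$ under similarity in all coordinates.

**Lemma 5.** *There are at most $2^{\mathcal O(m)}\lambda^{m+1}$ cells.*

*Proof.* For $a\in\bar P$, put $k_i=\operatorname{len}(a_i)$. Each vector $(k_0,\dots,k_m)$ belongs to at most $2^{m+1}$ cells, so it suffices to count these vectors.

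i) *Item coordinates.* We have $\sum_{i\in I}2^{k_i}\le2N+m$. Let $t=\lceil\log(1+2N/m)\rceil\le\lambda+2$. Then

$$\sum_{i\in I}\max\{k_i-t,0\}\le\sum_{i\in I}2^{k_i-t}\le m .$$

Writing $k_i=\min\{k_i,t\}+\max\{k_i-t,0\}$, we find at most $(t+1)^m\binom{2m}{m}\le(16\lambda)^m$ possibilities for $(k_1,\dots,k_m)$.

ii) *Waste coordinate.* This step is a version of a lemma of Goemans, see [24]. Suppose that $k_0$ takes $k\ge1$ different positive values. Then there are $q=\lceil k/2\rceil$ patterns with positive waste such that each waste is more than twice the preceding one. The $2^q$ subset sums of these wastes are distinct.

Each such sum is determined by the size of the subset and the sum of the corresponding item vectors. Therefore

$$2^q\le(q+1)(qN+1)^m\le(2qN)^{m+1}.$$

This gives $k\le 2q=\mathcal O(m\log(2mN))=\mathcal O(m^2\lambda)$.

Multiplying the bounds proves the lemma. $\square$

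The next lemma covers a cell by a sumset. Covers of this kind are known from discrete versions of John's theorem [25]. We use an elementary construction whose dependence on $m$ is singly exponential.

**Lemma 6.** *For every cell there are nonempty sets $A_0,\dots,A_\nu\subseteq\mathbb Z_+^{m+1}$ and integers $r_0,\dots,r_\nu\ge0$ with sum $L$ such that*

i) *$|A_j|\le4^{m+1}$, and $\bar l^\top g=r_j$ for all $g\in A_j$;*

ii) *the cell is contained in $A_0+\dots+A_\nu$.*

*Proof.* Fix an element $\hat a$ of the cell and put $w=(w(\hat a_0),\dots,w(\hat a_m))^\top$. For $0\le j\le\nu$ define

$$\Lambda_j:=\{u\in\mathbb Z^{m+1}\mid \bar l^\top u=0,\ |u|\le2^{-j}w\}.$$

For $i\in I$ we have $w_i\le N<2^\nu$. Thus an element of $\Lambda_\nu$ vanishes on $I$, and hence also in coordinate 0. So $\Lambda_\nu=\{0\}$.

For $j<\nu$, divide the box $\{u\mid |u|\le2^{-j}w\}$ into at most $4^{m+1}$ sub-boxes with side lengths $2^{-j-1}w_i$. Choose one element of $\Lambda_j$ from each sub-box that contains one, and let $D_j$ be the set of chosen elements. Then $\Lambda_j\subseteq D_j+\Lambda_{j+1}$, and consequently

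$$\Lambda_0\subseteq D_0+\dots+D_{\nu-1}.\tag{3}$$

We now shift these sets into the nonnegative orthant. With $w^j:=\lfloor2^{-j}w\rfloor$, define

$$A_j:=w^j+D_j\quad(j<\nu),\qquad A_\nu:=\Big\{\hat a-\sum_{j<\nu}w^j\Big\}.$$

Every $u\in D_j$ is integral and hence satisfies $|u|\le w^j$. Moreover, $\sum_jw^j\le2w\le\hat a$ by (2). So all sets $A_j$ consist of nonnegative vectors.

For $j<\nu$, all elements of $A_j$ have length $r_j=\bar l^\top w^j$, and the element of $A_\nu$ has the remaining length. This proves i). By (2), each $a$ in the cell satisfies $a-\hat a\in\Lambda_0$, so (3) gives ii). $\square$

We can now state the strengthened equivalence theorem.

**Theorem 7.** *For all data $(m,l,L)$ there is a set $\mathcal C$ of cuts with*

$$|\mathcal C|\le2^{\mathcal O(m)}\log^{m+3}(2+N/m)\qquad\text{and}\qquad P(\mathcal C)=P.$$

*In particular, for every $b$, the model OC($\mathcal C$) and the standard model have the same optimal value, and so do their continuous relaxations. For fixed $m$, the set $\mathcal C$ can be computed in time polynomial in $\log L$.*

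*Proof.* For each cell, apply Lemma 6 and include the following cuts:

i) at most $\nu$ cuts that split $L$ into those of the lengths $r_0,\dots,r_\nu$ that are positive;

ii) for each $j$ with $r_j>0$ and each $g\in A_j$, the cuts of Lemma 3 that obtain $(g_1,\dots,g_m)$ from a piece of length $r_j$.

If $r_j=0$, then $A_j=\{0\}$. Hence Lemma 6 ii) shows that every pattern of the cell lies in $P(\mathcal C)$. Both equivalences follow from Corollary 2.

Each cell contributes at most

$$\nu+(\nu+1)\,4^{m+1}\cdot2m\nu=2^{\mathcal O(m)}\lambda^2$$

cuts. Lemma 5 now gives the size bound.

For fixed $m$, enumerate the $\mathcal O((\log L)^{m+1})$ products of similarity classes. Finding $\hat a$ or an element of $D_j$, or deciding that none exists, is an integer feasibility problem in $m+1$ variables. Lenstra's algorithm [19] solves such a problem in polynomial time, and polynomially many of them occur. $\square$

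**Corollary 8.** *For fixed $m$, there is an equivalent one-cut model with $\mathcal O((\log L)^{m+3})$ variables and constraints. If $m=o(\log L/\log\log L)$, there is one with $L^{o(1)}$ variables and constraints.*

## 4 A Lower Bound for One-Cut Models

We now show that the exponent in Theorem 7 has to grow linearly with $m$. We construct a large family of vertices of $\operatorname{conv}P$. Every cutting tree for one of them contains a piece length that can play the same role for only a small fraction of the family.

Selecting such a node by a balancing argument is a standard technique for monotone and tropical circuits [16, 17]. Algebraic units were used in [3] to produce integer hulls with many vertices. The main work here, in Lemmas 11 and 12, is to control the many ways in which large multiplicities can be divided between two pieces.

We first encode a system of equations by item lengths. Aggregations of this kind are well known, see for instance [15, 23]. We need a version that also controls sub-patterns.

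**Lemma 9.** *Let $G\ge2$ be an integer. Let $A\in\mathbb Z^{d'\times d}$ have no zero column, at most four nonzero entries in each row, and entries of absolute value at most $G$. Suppose that*

$$X=\{x\in\mathbb Z^d\mid Ax=\beta,\ 0\le x\le G\mathbf 1\}$$

*is nonempty, and write $a(x):=(x,G\mathbf 1-x)$. Then there are data with $m=2d$, $N=dG$ and $\log L=\mathcal O((d+d')\log G)$ that have the following properties, up to the order of the items.*

i) *If $x$ is a vertex of $\operatorname{conv}X$, then $a(x)$ is a vertex of $\operatorname{conv}P$ of length $L$.*

ii) *Let $x,x^*\in X$. If nonnegative integer vectors $(f,\hat f)\le a(x)$ and $(f^*,\hat f^*)\le a(x^*)$ have the same length, then $Af=Af^*$.*

*Proof.* Let $A^+$ and $A^-$ be the positive and negative parts of $A$, and put

$$\hat A=\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\A^+&A^-\\ \mathbf 1^\top&\mathbf 1^\top\end{pmatrix},\qquad \hat\beta=\begin{pmatrix}G\mathbf 1\\ \beta+GA^-\mathbf 1\\ dG\end{pmatrix}.$$

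The nonnegative integer solutions of $\hat Aa=\hat\beta$ are exactly the vectors $a(x)$ with $x\in X$. Since a solution exists, all entries of $\hat\beta$ except the last lie in $[0,4G^2]$.

Number the rows $0,\dots,k$, where $k=d+d'$. With $B=4G^2+1$, define

$$l^\top=(1,B,\dots,B^k)\hat A,\qquad L=(1,B,\dots,B^k)\hat\beta .$$

The columns of $\hat A$ are distinct and have entries below $B$, so the item lengths are distinct. We also have $B^k\le l_i<2B^k\le L<(dG+1)B^k$. As each $a(x)$ contains $dG$ items, this gives $N=dG$ and the bound on $\log L$.

For i), let $a\in P$ have length $L$, and put $\sigma=\hat Aa$. As long as $\sigma_j\ge B$ for some $j<k$, decrease $\sigma_j$ by $B$ and increase $\sigma_{j+1}$ by 1. This preserves $\sum_j\sigma_jB^j=L$ and strictly decreases $\mathbf 1^\top\sigma$. By uniqueness of the base-$B$ digits, the process ends at $\hat\beta$.

Hence $\mathbf 1^\top\hat Aa\ge\mathbf 1^\top\hat\beta$, with equality exactly when $\hat Aa=\hat\beta$. Therefore $\operatorname{conv}\{a(x)\mid x\in X\}$ is a face of the face $l^\top a=L$ of $\operatorname{conv}P$. This proves i).

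For ii), note that $0\le\hat A(f,\hat f)\le\hat\beta$. The entries of $f+\hat f$ and of $A^+f+A^-\hat f$ are thus base-$B$ digits of the length of $(f,\hat f)$. So this length determines

$$Af=(A^+f+A^-\hat f)-A^-(f+\hat f).\qquad\square$$

**The instances.** The construction has three ingredients.

i) *An expander.* For every $h=6\cdot2^i$ with $i\ge0$, there is a simple 3-regular bipartite graph $H=(W,F)$ on $h$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. Such graphs are obtained in [27] by repeated 2-lifts of $K_{3,3}$. By the spectral bound on edge cuts [1], the number of edges leaving a set $S\subseteq W$ is at least

$$(3-2\sqrt2)\,\frac{|S|(h-|S|)}{h}\ \ge\ \frac{|S|(h-|S|)}{6h}.\tag{4}$$

ii) *Periods.* Let $J\ge13$ be odd. Then $J^2$, $J^2+1$ and $J^2+2$ are pairwise coprime; denote their product by $n$. By König's edge-coloring theorem, we can assign one of these three numbers, denoted $T_e$, to each edge $e$ so that all three occur at every vertex.

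A *labeling* is a vector $\kappa=(k_u)_{u\in W}\in\{2,\dots,n+1\}^W$ with

$$k_u\equiv k_v\pmod{T_e}\qquad\text{for all }e=uv\in F.$$

By the Chinese remainder theorem, labelings correspond bijectively to choices of one residue modulo $T_e$ for each edge. For a uniformly random labeling, these residues are independent and uniform.

iii) *A quadratic ring.* Let $\eta=(3+\sqrt5)/2$ and $\mathfrak o=\mathbb Z+\mathbb Z\eta$. Write $\theta'$ for the conjugate of $\theta\in\mathbb Q(\sqrt5)$. Then $\eta'=\eta^{-1}\in\mathfrak o$, and $|\xi\xi'|\ge1$ for every nonzero $\xi\in\mathfrak o$. The integers $U_j=(\eta^j-\eta^{-j})/\sqrt5$ form the increasing sequence $0,1,3,8,\dots$, and $U_j\le3^{j-1}$. With $M:=n+3$, direct calculation gives

$$\eta^j=U_j\eta-U_{j-1},\qquad U_M\,\eta^k=U_{M-k}+U_k\,\eta^M .\tag{5}$$

Introduce integer variables $s_u,t_u,\alpha_u$ for $u\in W$ and $s_e,t_e$ for $e\in F$. Put $\xi_u=s_u+t_u\eta$ and $\xi_e=s_e+t_e\eta$. Fix an orientation $e=uv$ of each edge, let $G=4\cdot3^M$, and consider the system

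$$\alpha_u=U_Ms_u+U_{M-1}t_u,\qquad u\in W,\tag{6}$$

$$\xi_u-\xi_v=(\eta^{T_e}-1)\,\xi_e,\qquad e=uv\in F,\tag{7}$$

$$1\le\alpha_u,t_u\le G+1,\qquad |s_u|,|s_e|,|t_e|\le G/2.\tag{8}$$

By (5), equation (6) is equivalent to

$$\xi_u=(\alpha_u+t_u\eta^M)/U_M .\tag{9}$$

Each equation (7) stands for two integer equations, each involving four variables. By (5), all coefficients are at most $3^M$ in absolute value. Every variable occurs with a nonzero coefficient; for $s_e$ and $t_e$, this holds because multiplication by $\eta^{T_e}-1$ is injective.

After subtracting the lower bounds from the variables, the system has the form required in Lemma 9, with $d=6h$ and $d'=4h$. Solutions are exhibited in the next lemma. We obtain cutting stock data with

$$m=12h,\qquad N/m=2\cdot3^M,\qquad\log L=\mathcal O(hM),\qquad M=\Theta(J^6).\tag{10}$$

**Lemma 10.** *For every labeling $\kappa$, system (6)–(8) has a unique solution with $\xi_u=\eta^{k_u}$ for all $u$. The associated pattern $a(\kappa)$ has positive entries and length $L$, and it is a vertex of $\operatorname{conv}P$.*

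*Proof.* The values $\xi_u$ determine all variables. By (5) and (9), we have $s_u=-U_{k_u-1}$, $t_u=U_{k_u}\ge3$ and $\alpha_u=U_{M-k_u}\ge3$.

Since $T_e$ divides $k_u-k_v$, the number $\xi_e$ is, up to sign, a possibly empty sum of distinct powers $\eta^j$ with $2\le j\le n+1$. Hence all variables are integers of absolute value at most $3^M$. In particular, (8) holds strictly, so $a(\kappa)$ has positive entries.

Now take any integer solution of (6)–(8). By (8) and (9), both $\xi_u$ and $\xi_u'$ are positive, so $\xi_u\xi'_u\ge1$. The inequality of arithmetic and geometric means gives

$$\sum_{u\in W}\big(\eta^{-k_u}\xi_u+\eta^{k_u}\xi_u'\big)\ge2h,$$

with equality only if $\xi_u=\eta^{k_u}$ for all $u$. The left-hand side is linear in the variables. Our solution is therefore a vertex of the convex hull of all integer solutions, and Lemma 9 i) applies. $\square$

**What a piece length determines.** Let $g\le a(\kappa)$ be a nonnegative integer vector. Denote by $\alpha_u(g)$ and $t_u(g)$ its entries in the coordinates of the shifted variables $\alpha_u-1$ and $t_u-1$, and put

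$$\theta_u(g):=\big(\alpha_u(g)+t_u(g)\,\eta^M\big)/U_M .$$

For $\theta\in\mathbb Q(\sqrt5)$ and $k\in\mathbb Z$, call $\theta$ *$k$-small* if $0\le\theta<\eta^k$ and $0\le\theta'<\eta^{-k}$, and define

$$\rho_k(\theta):=\eta^{-k}\theta+\eta^k\theta'.$$

We have $0\le\alpha_u(g)<U_{M-k_u}$ and $0\le t_u(g)<U_{k_u}$. By (5) and its conjugate, $\theta_u(g)$ is $k_u$-small. The number $\rho_{k_u}(\theta_u(g))$ measures the share that $g$ receives of the items belonging to $u$.

Suppose that $g\le a(\kappa)$ and $g^*\le a(\kappa^*)$ have the same length $r$. By Lemma 9 ii), the first $d$ coordinates of $g-g^*$ satisfy the homogeneous equations (6) and (7). By (9), the cosets

$$\Theta_u:=\theta_u(g)+\mathfrak o,\qquad\Theta_e:=\theta_u(g)-\theta_v(g)+(\eta^{T_e}-1)\mathfrak o\quad(e=uv)$$

therefore depend only on $r$. We call $r$ *attainable* if it is the length of some such $g$. In the next three lemmas, an attainable length and its cosets are fixed. We put

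$$\tau:=\eta^{-J}.$$

**Lemma 11.** *For each $k$, the coset $\Theta_u$ contains at most one $k$-small element, denoted $\theta_{u,k}$. Among any $J$ consecutive integers, there are at most four values $k$ for which $\theta_{u,k}$ exists and $\rho_{u,k}:=\rho_k(\theta_{u,k})$ lies in $[\tau,2\tau]$.*

*Proof.* The difference $\xi\in\mathfrak o$ of two $k$-small elements satisfies $|\xi\xi'|<1$, so it is zero.

Suppose that $\theta$ is $k$-small and $\rho_k(\theta)\le2\tau<\eta^{1-J}$. Then $\theta<\eta^{k+1-J}$ and $\theta'<\eta^{-k+1-J}$. Hence $\theta$ is $(k+j)$-small whenever $|j|<J$. By uniqueness, all values $k$ that we have to count share the same element $\theta$.

For each of them, one of the terms $\eta^{-k}\theta$ and $\eta^k\theta'$ lies in $[\tau/2,2\tau]$. As $\eta^2>4$, each term does so for at most two values of $k$. $\square$

For an edge $e=uv$, call a pair $(k,k^*)$ *consistent* if $\theta_{u,k}$ and $\theta_{v,k^*}$ exist and $\theta_{u,k}-\theta_{v,k^*}\in\Theta_e$. The next lemma shows that consistency almost always forces neighbors to receive nearly equal shares.

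**Lemma 12.** *Let $e=uv$, and let $\delta$ be a multiple of $T_e$. Among any $T_e$ consecutive integers, there are at most $2J+2$ values $k$ for which $(k,k+\delta)$ is consistent and $|\rho_{u,k}-\rho_{v,k+\delta}|\ge\tau$.*

*Proof.* Let $Q$ be the set of those $k$ in the given range for which $(k,k+\delta)$ is consistent. We may assume $Q\ne\emptyset$. For $k\in Q$ put

$$\gamma_k:=\theta_{u,k}-\eta^{-\delta}\theta_{v,k+\delta}.$$

This is a difference of two $k$-small numbers, so

$$|\gamma_k|<\eta^k,\qquad|\gamma_k'|<\eta^{-k}.\tag{11}$$

We claim that $\gamma_k$ is constant on $Q$. For $j,k\in Q$, put $\Delta_u=\theta_{u,j}-\theta_{u,k}\in\mathfrak o$ and $\Delta_v=\theta_{v,j+\delta}-\theta_{v,k+\delta}\in\mathfrak o$. Then

$$\xi:=\gamma_j-\gamma_k=(\Delta_u-\Delta_v)+(1-\eta^{-\delta})\Delta_v .$$

Both summands lie in $(\eta^{T_e}-1)\mathfrak o$: the first by consistency, and the second because $T_e$ divides $\delta$.

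Write $V_i=\eta^i+\eta^{-i}$. If $\xi\ne0$, it follows that

$$|\xi\xi'|\ge|(\eta^{T_e}-1)(\eta^{-T_e}-1)|=V_{T_e}-2.$$

On the other hand, (11) and the inequality $V_i-V_{i-1}\ge4$ for $i\ge2$ give

$$|\xi\xi'|<(\eta^j+\eta^k)(\eta^{-j}+\eta^{-k})=2+V_{|j-k|}\le2+V_{T_e-1}\le V_{T_e}-2 .$$

Thus $\xi=0$, as claimed.

Let $\gamma$ be the common value, and put $k_1=\min Q$ and $k_2=\max Q$. By (11), we have $|\gamma|<\eta^{k_1}$ and $|\gamma'|<\eta^{-k_2}$. Hence, for $k\in Q$,

$$|\rho_{u,k}-\rho_{v,k+\delta}|=|\eta^{-k}\gamma+\eta^k\gamma'|<\eta^{k_1-k}+\eta^{k-k_2}.$$

If $k-k_1>J$ and $k_2-k>J$, the right-hand side is at most $2\eta^{-J-1}<\tau$. At most $2J+2$ values of $k$ remain. $\square$

Call an edge $e=uv$ *critical* for $(r,\kappa)$ if $(k_u,k_v)$ is consistent and at least one of the following holds:

$$\rho_{u,k_u}\in[\tau,2\tau],\qquad\rho_{v,k_v}\in[\tau,2\tau],\qquad|\rho_{u,k_u}-\rho_{v,k_v}|\ge\tau.\tag{12}$$

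**Lemma 13.** *Let $r$ be attainable and let $\kappa$ be a uniformly random labeling. The probability that at least $h/32$ edges are critical for $(r,\kappa)$ is at most $2^{3h/2}(12/J)^{h/416}$.*

*Proof.* Consider one edge $e=uv$. Each label is uniform on $n$ consecutive integers, and $J$ divides $n$. By Lemma 11, each of the first two conditions in (12) has probability at most $4/J$.

The pair $(k_u,k_v)$ is uniform among all pairs in $\{2,\dots,n+1\}^2$ that are congruent modulo $T_e$. Given $\delta=k_v-k_u$, the label $k_u$ is uniform on $n-|\delta|$ consecutive integers, and this number is a multiple of $T_e$. By Lemma 12, consistency together with the third condition has probability at most $(2J+2)/T_e\le4/J$. So $e$ is critical with probability at most $12/J$.

Whether $e$ is critical depends only on the residues of the five edges incident with $u$ or $v$. This set of five edges meets the corresponding sets of at most 13 edges, including $e$ itself. From at least $h/32$ critical edges, we can therefore greedily select $\lceil h/416\rceil$ whose sets are pairwise disjoint.

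For a fixed selection of this kind, the events that its edges are critical are independent. A union bound over the at most $2^{|F|}=2^{3h/2}$ selections proves the lemma. $\square$

Although this event is rare for each single length, no cutting tree can avoid it.

**Lemma 14.** *Every cutting tree with root label $L$ that yields $a(\kappa)$ has a non-root node whose label $r$ is attainable and for which at least $h/32$ edges are critical for $(r,\kappa)$.*

*Proof.* Since $a(\kappa)$ has length $L$, the leaves are exactly its items. Each node thus carries the vector $g\le a(\kappa)$ of the items below it, and its label is $r=l^\top g$.

For the cosets belonging to $r$, we have $\theta_{u,k_u}=\theta_u(g)$, and $(k_u,k_v)$ is consistent on every edge. Write $\rho_u(g):=\rho_{k_u}(\theta_u(g))$. This quantity is nonnegative and additive in $g$.

Call $u\in W$ *heavy* at a node if $\rho_u(g)>2\tau$. At the root, the inequalities $\alpha_u-1\ge\alpha_u/2$ and $t_u-1\ge t_u/2$ give $\rho_u\ge1$, so all $h$ vertices are heavy. At a leaf, at most one vertex is heavy. Descending from the root, we find a node with more than $2h/3$ heavy vertices whose children both have at most $2h/3$.

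Every heavy vertex of this node has $\rho_u>\tau$ in at least one child. Hence one child, with vector $g$, has $\rho_u(g)>\tau$ for more than $h/3$ vertices. For this child, put

$$S=\{u\mid\rho_u(g)>2\tau\},\qquad Z=\{u\mid\tau\le\rho_u(g)\le2\tau\}.$$

Then $|S|\le2h/3$ and $|S|+|Z|>h/3$.

**Case 1:** $|Z|\ge h/12$. At least $3|Z|/2\ge h/8$ edges meet $Z$, and all of them are critical.

**Case 2:** $|Z|<h/12$. Then $h/4<|S|\le2h/3$, so $|S|(h-|S|)\ge3h^2/16$. By (4), at least $h/32$ edges leave $S$. Each of them ends in $Z$ or at a vertex $v$ with $\rho_v(g)<\tau$. In both situations it is critical. $\square$

**Theorem 15.** *There are absolute constants $c,K>0$ with the following property. For all integers $m\ge1$ and $N\ge Km$, there are data with at most $m$ item lengths, at most $N$ items per pattern, and $\log L=\mathcal O(m\log(N/m))$ such that every LP-equivalent set $\mathcal C$ of cuts satisfies*

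$$|\mathcal C|\ge(\log(N/m))^{cm}\qquad\text{and}\qquad|R(\mathcal C)|\ge(\log(N/m))^{cm}.$$

*Proof.* Consider first the data (10), and let $\mathcal C$ be LP-equivalent. By Corollary 2 and Lemma 10, every $a(\kappa)$ lies in $P(\mathcal C)$.

Let $R^*\subseteq R(\mathcal C)$ be the set of attainable lengths that occur as one of the two parts of a cut in $\mathcal C$. Then $|R^*|\le2|\mathcal C|$. By Lemma 14, every labeling has at least $h/32$ critical edges for some $r\in R^*$. Lemma 13 therefore gives

$$|R^*|\ge2^{-3h/2}(J/12)^{h/416}\ge2J^{h/500},$$

where the last inequality holds for all $J$ above an absolute constant $J_0$. So both $|\mathcal C|$ and $|R(\mathcal C)|$ are at least $J^{h/500}$.

Now let $m\ge72$ and $N\ge Km$ be given. Choose the largest $h=6\cdot2^i$ with $12h\le m$, so that $h>m/24$. Choose the largest odd $J$ with $2\cdot3^M\le N/m$. Since $M=\Theta(J^6)$, a sufficiently large $K$ ensures $J\ge J_0$ and $J\ge(\log(N/m))^{1/7}$. By (10), the data respect the stated limits, and

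$$J^{h/500}\ge(\log(N/m))^{m/84000}.$$

For $m<72$, take a single item length 1 and $L=N$. By Corollary 2, some cutting tree splits $L$ into $N$ unit pieces. The longer child of a node has at least half its length, so the tree uses at least $\log N$ different cuts and lengths. Thus $c=1/84000$ works in all cases. $\square$

If only the continuous relaxation is of interest, the worst-case size can also be expressed in terms of $m$ and $L$. The upper bound below combines Lemma 3 with the known arguments of [11, 14].

**Corollary 16.** *There is an absolute constant $K'$ with the following property. If $\log L\ge K'm$, then among all data with at most $m$ item lengths and stock length at most $L$, the worst-case size of a smallest LP-equivalent set of cuts is $\big((\log L)/m\big)^{\Theta(m)}$.*

*Proof.* For the lower bound, apply Theorem 15 with $N=m\,2^{\lfloor c'(\log L)/m\rfloor}$ for a sufficiently small constant $c'>0$.

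For the upper bound, let $a$ be a vertex of $\operatorname{conv}P$, and put $\mu=\operatorname{len}(L)$. Two different nonnegative integer vectors $g,g^*\le a$ have different lengths, since otherwise $a\pm(g-g^*)\in P$. Hence $\prod_{i\in I}(a_i+1)\le L+1$, and so $\sum_{i\in I}\operatorname{len}(a_i)\le\mu+m$.

Regard $a$ as an element of $\bar P$. No other $a^*\in\bar P$ has the same number of digits in every coordinate, since otherwise $2a-a^*\in\bar P$. There are thus at most $(\mu+1)\binom{\mu+2m}{m}$ vertices.

Applying Lemma 3 to each of them gives $2^{\mathcal O(m)}(\mu/m)^{m+2}$ cuts. This set is LP-equivalent by Corollary 2. $\square$

## 5 A Comparison with Arcflow Models

The reduced one-cut and arcflow models of [21] differ by only $m$ variables. In the worst case, the two approaches remain close when arcs may carry several items.

An *arcflow network* is an acyclic directed multigraph with a source and a sink, in which every arc lies on a source–sink path. Each arc $e$ has a label $g^e\in\mathbb Z_+^m$, and the labels along each source–sink path sum to a pattern. The associated model minimizes the value of a source–sink flow $x$ subject to $\sum_ex_eg^e\ge b$. This includes the networks of [4, 21, 26], after adding a common sink where necessary.

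By flow decomposition, the model has the same integer and continuous optima as the standard model restricted to the path sums.

**Proposition 17.**

i) *For all data $(m,l,L)$, there is an arcflow network with $2^{\mathcal O(m)}\lambda^{m+2}$ arcs whose set of path sums is $P$.*

ii) *For every arcflow network with $k$ arcs, there is a set $\mathcal C$ of at most $1+k(2m\nu+1)$ cuts such that $P(\mathcal C)$ contains all path sums.*

iii) *For the data of Theorem 15, every arcflow network whose relaxation attains the Gilmore–Gomory bound for all $b$ has $\Omega\big((\log(N/m))^{cm}/(m\log N)\big)$ arcs.*

*Proof.* For i), join the source to the sink by one chain of $\nu+1$ links for each cell. Link $j$ consists of parallel arcs labeled by the item coordinates of the elements of $A_j$ from Lemma 6. Every path sum is a pattern, and every pattern occurs. The number of arcs follows from Lemma 5.

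For ii), let $\varphi(p)$ be the largest total item length on a path from node $p$ to the sink. An arc from $p$ to $q$ with label $g$ satisfies $\varphi(p)-\varphi(q)\ge l^\top g$. Include the cut of $\varphi(p)$ into $\varphi(q)$ and $\varphi(p)-\varphi(q)$, unless one part is zero. If the second part is positive, also include the cuts of Lemma 3 that obtain $g$ from it.

At most one further cut shortens $L$ to the value of $\varphi$ at the source. Following a path now gives a cutting tree that yields its sum.

In iii), the set constructed in ii) is LP-equivalent by Lemma 1, so Theorem 15 applies. $\square$

## 6 Conclusions

For few item lengths, the equivalence between one-cut and pattern-based models does not require pseudo-polynomial size. If arbitrary cuts are admitted, $2^{\mathcal O(m)}\log^{m+3}(2+N/m)$ of them preserve both the integer optimum and the Gilmore–Gomory bound. For $N\ge Km$, the exponent is optimal up to a constant factor.

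The upper bound improves on $\mathcal O(mL)$ only when $m$ is small relative to $\log L$. Its constants are large, and we have made no computational tests. The lower bound concerns one-cut and arcflow models that are chosen independently of the demands. It does not cover arbitrary integer programs.

We leave two questions open. The first is the correct constant in the exponent. The second is whether $\operatorname{conv}P$ always has a linear extended formulation of size $f(m)(\log L)^{\mathcal O(1)}$ for some function $f$. By Theorem 15 and Proposition 17, one-cut and arcflow models cannot provide one.
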